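# An Efficiency Ceiling for Local Polynomial Estimation of the Regression Discontinuity Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local polynomial estimators of the regression discontinuity model attain the optimal rate over Hölder classes. We ask whether they can attain the optimal constant when the order and the nonnegative weights may depend arbitrarily on the sample size and the design, though not on the outcomes. The criterion is the worst-case conditional mean squared error, with homoskedastic normal errors and a regular design. For fixed smoothness $s$, we show that such fits can approach the minimax risk among linear estimators if and only if $s\le1$. When $n\to\infty$ and then $s\to\infty$, their best efficiency, relative to linear or to all estimators, converges to
$$\frac{4e}{\pi}\,c_*\sqrt{1-c_*^2}=0.9558\ldots,\qquad c_*=\tanh 2c_*,\quad c_*>0 .$$
In this limit the Bartlett kernel attains the ceiling with a polynomial of order about $1.044s$, and no weights attain it with a smaller limiting ratio of order to smoothness.

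Keywords: Chattering, local polynomial, minimax efficiency, polynomial order, potential theory, regression discontinuity

JEL Classification Numbers: C13, C14

## 1 Introduction

We study estimation of the jump $\alpha$ in the model
$$y=m(x)+\alpha d+\varepsilon,\qquad d=1\{x\ge x^*\},\tag{1}$$
where $m$ is continuous and has Hölder smoothness $s$ on each side of the known cut-off $x^*$.

Sun (2005) shows that the optimal rate is $n^{-s/(2s+1)}$. It is attained by a local polynomial of order $\ell$, the largest integer strictly below $s$, and his adaptive procedure is designed to find this order. He argues that a higher order adds variance without reducing bias. He also notes that, for the leading-term mean squared error, the Bartlett kernel is best at every order. This leaves open how much could be gained by changing the order and the kernel together, and whether some combination is efficient.

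The existing answers concern a fixed order. Cheng, Fan and Marron (1997) and Fan et al. (1997) find optimal weights and minimax efficiencies under bounds on a Taylor remainder. Armstrong and Kolesár (2020) compute efficiencies over Hölder classes of low integer smoothness for standard kernels, and find that order $\ell$ is best in those cases. Gao (2018), following Zhao (1997), derives the minimax linear kernel at a boundary for $s=2$. It changes sign infinitely often, whereas the kernel of a polynomial fit of order $r$ changes sign at most $r$ times (Sidorenko and Riedel 2018). This rules out each fixed order at $s=2$, but not orders that grow. High orders are advocated by Hall and Racine (2015) and criticized by Gelman and Imbens (2019), while Imbens and Wager (2019) dispense with polynomials. We know of no published efficiency ceiling that holds uniformly over the order and the weights.

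We prove bounds of this kind for the worst-case conditional mean squared error, with homoskedastic normal errors and a regular design. They cover every weighted least squares polynomial fit whose order and nonnegative weights do not depend on the outcomes.

First, for each real $s>1$, the efficiency of these fits relative to the minimax linear estimator is bounded away from one. For $s\le1$ there is no such gap.

Second, we find the exact gap when $n\to\infty$ and then $s\to\infty$. The best attainable efficiency converges to $95.58\%$.

Third, in the same limit we find the best efficiency under any upper bound on the order. It increases strictly until the order reaches about $1.044s$, and is constant afterwards. For large $s$, the order $\ell$ is therefore too low, whatever weights are used with it.

All three results start from one classical identity. The error of a polynomial fit on the function $t\mapsto z/(z-t)$ is, up to a controlled factor, the reciprocal of a polynomial in $z$ with positive zeros. At fixed smoothness this limits how often the weights can change sign. At high smoothness it leads to an extremal problem for logarithmic potentials, which we solve.

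Section 2 defines the estimators and reduces their risk to a problem about kernels. Section 3 treats fixed smoothness, and Section 4 derives the ceiling. The Appendix contains the proofs.

Below, $\|\cdot\|$ is the norm of $L^2[0,\infty)$, and integrals in $t$ without limits are over $[0,\infty)$. The value of a constant $C$ may change between occurrences.

## 2 Weighted Polynomial Fits

Write $s=\ell+\tau$, with $\ell\ge0$ an integer and $\tau\in(0,1]$, and put
$$[g]_s=\sup_{u\ne v}\frac{|g^{(\ell)}(u)-g^{(\ell)}(v)|}{|u-v|^\tau}.$$
We use Sun's parameter space and condition on the $x_i$ throughout.

**Assumption 1:** $|\alpha|\le K$ and $m$ is continuous at $x^*$. On each of $(x^*-\delta,x^*]$ and $[x^*,x^*+\delta)$, we have $[m]_s\le K$ and $|m^{(j)}|\le K$ for $0\le j\le\ell$.

**Assumption 2:** Given the $x_i$, the $\varepsilon_i$ are iid $N(0,\sigma^2)$ with $\sigma>0$.

**Assumption 3:** No $x_i$ equals $x^*$. Let $n^\pm(u)=\#\{i\le n:0<\pm(x_i-x^*)\le u\}$. There is $f_0>0$ such that, for each $\gamma\in(0,1)$:

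(a) $n^\pm(tn^{-\gamma})/n^{1-\gamma}\to f_0t$ for every $t>0$;

(b) $n^\pm(u)\le Cnu$ for all $u\ge n^{-\gamma}$.

By the Chernoff bound and the Borel–Cantelli lemma, Assumption 3 holds almost surely for iid draws from a bounded density that is continuous and positive at $x^*$.

**Definition 1.** Take finitely many points $t_i>0$ and weights $k_i\ge0$, positive at $r+1$ or more distinct points. A *fit of order $r$* is the intercept $\hat\theta_0=\sum_iw_iy_i$ obtained by minimizing
$$\sum_ik_i\,(y_i-\theta_0-\theta_1t_i-\dots-\theta_rt_i^r)^2 .$$
A *polynomial estimator* of $\alpha$ is the difference of two fits, one on each side of $x^*$, with $t_i$ proportional to $|x_i-x^*|$.

The $k_i$ need not come from a kernel, and the two sides may use different orders. The risk of an estimator is the supremum of $E[(\hat\alpha-\alpha)^2\mid x_1,\dots,x_n]$ under Assumption 1. We denote the infimum of the risk by

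- $R_n^{\rm all}$, over all estimators;
- $R_n^{\rm lin}$, over estimators linear in the $y_i$;
- $R_n^{(r)}$, over polynomial estimators whose orders are at most $r$.

We allow $r=\infty$, which leaves the orders unrestricted. The infima are taken separately for each $n$ and each design.

For $\psi\in L^2[0,\infty)$ define the error functional, the worst-case bias and the risk index by
$$\Lambda_\psi g=g(0)-\int\psi g,\qquad B(\psi)=\sup\{\Lambda_\psi g:g\in L^2,\ [g]_s\le1\},\qquad J(\psi)=\|\psi\|^2B(\psi)^{1/s}.$$
We always have $B(\psi)>0$, and we set $J=\infty$ when $B=\infty$. The dilation $\psi\mapsto b^{-1}\psi(\cdot/b)$ divides $\|\psi\|^2$ by $b$ and multiplies $B$ by $b^s$, so it preserves $J$.

**Definition 2.** Let $\mathcal C$ be the Banach space of continuous functions on $[0,\infty)$ with $\sup_t(1+t)|\phi(t)|<\infty$. A function $\psi\in L^2$ is a *polynomial kernel of order at most $r\le\infty$* if some sequence of fits of order at most $r$ satisfies $\sum_iw_i\phi(t_i)\to\int\psi\phi$ for all $\phi\in\mathcal C$.

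This class is invariant under dilation. Let $J_r(s)$ be the infimum of $J$ over it, and let $J_*(s)$ be the infimum over all of $L^2$.

For examples, let $L_j$ be the Legendre polynomials on $[0,1]$ with $L_j(0)=1$. The equivalent kernels of order $r$ for uniform and Bartlett weights are, on $[0,1]$,
$$Q_r=\sum_{j=0}^r(2j+1)L_j\qquad\text{and}\qquad Q_r+(r+1)L_{r+1}.\tag{2}$$
Indeed, both reproduce the value at $0$ of every polynomial of degree at most $r$, and the second is divisible by $1-t$. Their squared norms are $(r+1)^2$ and $(r+1)^2(2r+4)/(2r+3)$.

Define $h=h_n$ by $K^2h^{2s}=\sigma^2/(nhf_0)$, and let
$$\mathcal R(J)=\min_{B>0}\,(4B^2+2JB^{-1/s})=\mathcal R(1)\,J^{2s/(2s+1)} .$$

**Theorem 1** *Let Assumptions 1–3 hold, fix $s>0$, and let $n\to\infty$.*

*(a) $R_n^{\rm lin}/(K^2h^{2s})\to\mathcal R(J_*(s))$.*

*(b) $\liminf R_n^{(r)}/(K^2h^{2s})\ge\mathcal R(J_r(s))$ for each $r\le\infty$.*

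*(c) Let $\psi$ be either kernel in (2), with $r\ge\ell$ fixed. With a suitable bandwidth, the corresponding local polynomial estimator has risk at most $K^2h^{2s}(\mathcal R(J(\psi))+o(1))$.*

*(d) $\liminf R_n^{\rm all}/R_n^{\rm lin}\ge(2s+1)/(2s+\pi^2)$.*

**Remarks**

1. This theorem is preparatory. It follows the renormalization and hardest-subfamily arguments of Donoho and Liu (1991), Donoho and Low (1992) and Donoho (1994). We include a proof because our weights are arbitrary.

2. Normality is used only in part (d).

## 3 Efficiency at Fixed Smoothness

**Theorem 2** *Let Assumptions 1–3 hold.*

*(a) If $0<s\le1$, then $R_n^{\rm lin}/R_n^{(0)}\to1$.*

*(b) If $s>1$, then $J_\infty(s)>J_*(s)$. Hence*
$$\limsup_{n\to\infty}\frac{R_n^{\rm lin}}{R_n^{(\infty)}}\le\left(\frac{J_*(s)}{J_\infty(s)}\right)^{2s/(2s+1)}<1 .$$

**Remarks**

1. Part (a) is the known optimality of the kernel $(1-t^s)_+$. Part (b) shows that it has no analogue at any higher smoothness, even with an order that grows with $n$.

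2. We prove that, for every real $s>1$, the optimal boundary kernel has bounded support and changes sign infinitely often near the end of it. This is the chattering phenomenon of Fuller (1960), found for $s=2$ by Zhao (1997) and Gao (2018). Bounded support in the interior problem is due to Leonov (1997). We then show that limits of polynomial fits cannot chatter, however high their orders.

3. The proof gives no numerical value for the gap, and the gap can be very small. At $s=2$, Gao's solution implies that the local linear Bartlett estimator is more than $99.9\%$ efficient among linear estimators.

## 4 The Efficiency Ceiling

For $z\in\Omega:=\mathbb C\setminus[0,\infty)$, let
$$F_\psi(z)=1+z\int\frac{\psi(t)}{t-z}\,dt .$$
This is the error of $\psi$ on $t\mapsto z/(z-t)$, a function of the type in Runge's example on polynomial interpolation. Let $c_*=0.9575\ldots$ be the positive root of $\operatorname{artanh}c=2c$, and put
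$$z_c=\frac12+\frac{ic}{2\sqrt{1-c^2}} .$$
The next theorem bounds this error from below in terms of the variance. It involves no smoothness class.

**Theorem 3** *Let $\psi_j$ be polynomial kernels with $N_j:=\|\psi_j\|\to\infty$. Suppose that either*

*(i) $c=c_*$, with no restriction on the orders; or*

*(ii) $c\in(c_*,1)$ and $\psi_j$ has order at most $(1+o(1))N_j$.*

*Then*
$$\liminf_{j\to\infty}N_j^{-1}\log|F_{\psi_j}(z_c)|\ge-\operatorname{artanh}c .$$

Let $\rho_*=1/c_*=1.0443\ldots$. With the convention $0^0=1$, define
$$\mathcal E(\rho)=\frac{4}{\pi e\rho^2}\,\frac{(\rho+1)^{(\rho+1)/2}}{(\rho-1)^{(\rho-1)/2}},\qquad\rho\ge1 .$$
Since $(\log\mathcal E)'(\rho)=\operatorname{artanh}(1/\rho)-2/\rho$, this function increases strictly on $[1,\rho_*]$, from $\mathcal E(1)=0.9367\ldots$ to
$$\mathcal E(\rho_*)=\frac{4e}{\pi}c_*\sqrt{1-c_*^2}=0.9558\ldots$$

**Theorem 4** *Let Assumptions 1–3 hold. Let $r(s)\in\{\ell,\ell+1,\dots,\infty\}$ satisfy $r(s)/s\to\rho\in[1,\infty]$ as $s\to\infty$. Then*
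$$\lim_{s\to\infty}\liminf_{n\to\infty}\frac{R_n^{\rm all}}{R_n^{(r(s))}}=\lim_{s\to\infty}\limsup_{n\to\infty}\frac{R_n^{\rm all}}{R_n^{(r(s))}}=\mathcal E(\min\{\rho,\rho_*\}).$$
*The same holds with $R_n^{\rm lin}$ in place of $R_n^{\rm all}$. The limit is attained by the Bartlett or the uniform kernel, with order $\min\{r(s),\lceil\rho_*s\rceil\}$ and a suitable bandwidth.*

**Remarks**

1. Taking $r(s)=\infty$ gives the ceiling. It covers kernels with unbounded support, kernels that change with the order, nearest-neighbor bandwidths and global polynomials of growing degree.

2. Taking $r(s)=\ell$ shows how far Sun's estimator for known smoothness can be improved when $s$ is large. Changing its weights gains nothing in the limit. Raising its order by about $4.4\%$ gains about two percentage points. The remaining $4.4$ points cannot be recovered by any polynomial estimator, although a linear estimator recovers them.

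3. The limits are iterated: first $n\to\infty$, then $s\to\infty$. The theorem does not recommend a higher order at low smoothness.

4. Theorems 2 and 4 apply to every candidate in Sun's adaptive procedure. They do not cover the selected estimator, whose tuning depends on the outcomes.

## 5 Appendix of Proofs

Until the proof of Theorem 3, constants may depend on $s$. For $u\neq v$ write
$$\nabla g(u,v)=\frac{g^{(\ell)}(u)-g^{(\ell)}(v)}{|u-v|^\tau},$$
so that $[g]_s=\sup\nabla g$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

**Lemma A.1** *Let $g\in L^2$ with $[g]_s\le1$, and let $\lambda(t)=(\int_t^\infty g^2)^{1/(2s+1)}$.*

*(a) On $[t,\infty)$, $|g^{(j)}|\le C\lambda(t)^{s-j}$ for $0\le j\le\ell$.*

*(b) If $\beta>0$, $\beta\ge\lambda(t)$ and $\chi=\chi_0((\cdot-t)/\beta)$, then*
$$|\nabla(\chi g)(u,v)-\chi(u\wedge v)\nabla g(u,v)|\le C(\lambda(t)/\beta)^\tau\,1\{u\vee v>t\}.$$

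*(c) The supremum defining $B(\psi)$ may be restricted to functions with bounded support.*

*(d) Suppose $\psi$ vanishes outside $[0,T]$ and $B(\psi)<\infty$. Then $\Lambda_\psi$ annihilates polynomials of degree at most $\ell$. Moreover $|\Lambda_\psi\phi|\le B(\psi)$ for every $\phi$ with $[\phi]_s\le1$ on $[0,T]$.*

**Proof of Lemma A.1.** (a) Write $\lambda=\lambda(t)$, which we may assume positive, and let $u\ge t$. On $[u,u+\lambda]$, $g$ is within $\lambda^s$ of its Taylor polynomial of degree $\ell$ at $u$. That polynomial therefore has $L^2$ norm at most $2\lambda^{s+1/2}$ on this interval. Rescale, and use the equivalence of norms on polynomials of degree $\ell$.

(b) Let $u<v$. Both sides vanish if $v\le t$. Otherwise, the term $\chi g^{(\ell)}$ in Leibniz's formula contributes the error $(\chi(u)-\chi(v))g^{(\ell)}(v)/|u-v|^\tau$. By (a), its modulus is at most $C(\lambda/\beta)^\tau$. Each other term $\chi^{(\ell-j)}g^{(j)}$ is bounded by $C\lambda^\tau$ and has derivative bounded by $C\lambda^\tau/\beta$. Its $\tau$-Hölder constant is thus at most $C(\lambda/\beta)^\tau$.

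(c) Take $\beta=1$ and let $t\to\infty$ in (b). Then $(1-\chi)g\to g$ in $L^2$, and $[(1-\chi)g]_s\le1+o(1)$.

(d) For $j\le\ell$ and $A\ge T$, the function $t^j\chi_0(2-t/A)$ equals $t^j$ on $[0,T]$. Its seminorm is $CA^{j-s}$, which tends to zero as $A\to\infty$. This proves the first claim. For the second, subtract from $\phi$ its Taylor polynomial at $T$ and extend by zero. Neither $\Lambda_\psi\phi$ nor the seminorm changes. ■

**Lemma A.2** *There is a nonzero $g_*\in L^2$ with $[g_*]_s\le1$ and the following properties, where $V_*=\|g_*\|^2$ and $B_*=B(g_*)$.*

*(a) $J(g_*)=J_*(s)$, $V_*=2sB_*$ and $g_*(0)=V_*+B_*$. If $J(\psi_j)\to J_*(s)$, then suitable dilates of $\psi_j$ converge to $g_*$ in $L^2$.*

*(b) The support of $g_*$ has a finite right endpoint $T$.*

*(c) If $s\le1$, then $g_*\ge0$. If $s>1$, then $g_*$ takes both signs in every left neighborhood of $T$.*

**Proof of Lemma A.2. Part (a).** Maximize $2g(0)-\|g\|^2$ over $g\in L^2$ with $[g]_s\le1$. By Lemma A.1(a), a maximizing sequence is bounded in $L^2$ and has uniformly bounded derivatives up to order $\ell$. The Arzelà–Ascoli theorem and Fatou's lemma give a maximizer $g_*$. A small multiple of a smooth bump shows that the maximum is positive, so $g_*(0)>0$.

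The first-order condition is $\Lambda_{g_*}g\le\Lambda_{g_*}g_*$ for all feasible $g$. Hence $B_*=g_*(0)-V_*$. For any $\psi$,
$$\|\psi\|^2+2B(\psi)\ge\|\psi\|^2+2\Lambda_\psi g_*=\|\psi-g_*\|^2+V_*+2B_* .\tag{A.1}$$
The minimum of the left side over the dilates of $\psi$ is a constant times $J(\psi)^{s/(s+1)}$. This gives $J(g_*)=J_*(s)$ and the convergence claim. It also shows that $V_*/b+2b^sB_*$ is minimal at $b=1$, so $V_*=2sB_*$.

**Part (b).** We have $\Lambda_{g_*}\phi\le B_*\sup\nabla\phi$ for all $\phi\in L^2$ with $[\phi]_s<\infty$. By the Hahn–Banach theorem, there is a linear functional $\mathbb L$ on the bounded functions of pairs $(u,v)$, $u\ne v$, such that
$$\mathbb L(\nabla\phi)=\Lambda_{g_*}\phi,\qquad\mathbb L f\le B_*\sup f .$$
The inequality makes $\mathbb L$ positive, with $\mathbb L1=B_*$. Thus $\mathbb L(1-\nabla g_*)=0$, and $\mathbb L$ vanishes on any function bounded in modulus by a multiple of $1-\nabla g_*$. In particular, we may ignore the pairs with $\nabla g_*\le1/2$.

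Define $\lambda$ from $g_*$, and suppose that $\lambda(t)>0$ for all $t$. By Lemma A.1(a), for a sufficiently large constant $A$,
$$\nabla g_*(u,v)>1/2\quad\Longrightarrow\quad|u-v|\le A\lambda(u\wedge v).$$
Set $t_{-1}=t_0=0$ and $t_{k+1}=t_k+A\lambda(t_{k-1})$. If $\nabla g_*(u,v)>1/2$ and $u\wedge v\in[t_j,t_{j+1}]$, then $u\vee v\le t_{j+2}$. So, with $\gamma_k=\mathbb L\,1\{u\vee v>t_k\}$,
$$\gamma_{k+2}\le\mathbb L\,1\{u\wedge v>t_{k+1}\}.$$

Apply Lemma A.1(b) with $t=t_k$ and $\beta=t_{k+1}-t_k\ge A\lambda(t_k)$. This gives
$$-\int\chi g_*^2=\mathbb L(\nabla(\chi g_*))\ge\mathbb L(\chi(u\wedge v))-CA^{-\tau}\gamma_k\ge\gamma_{k+2}-CA^{-\tau}\gamma_k .$$
The constant $C$ does not depend on $A$. Taking $A$ large, we get
$$\lambda(t_{k+1})^{2s+1}+\gamma_{k+2}\le\gamma_k/2 .$$
Hence $\gamma_k$ and $\lambda(t_k)$ decay geometrically. The $t_k$ then converge to a finite point at which $\lambda$ vanishes, a contradiction.

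**Part (c).** If $s\le1$, then $|g_*(t)|\ge(g_*(0)-t^s)_+$. The right side is feasible, so it equals $g_*$.

Let $s>1$, so that $\ell\ge1$. By Lemma A.1(d) and Taylor's formula,
$$\Lambda_{g_*}\phi=-\int_0^T\Pi\,\phi^{(\ell)},\qquad\Pi(u)=\int_u^Tg_*(t)\frac{(t-u)^{\ell-1}}{(\ell-1)!}\,dt .$$
By the same lemma, $\eta=g_*^{(\ell)}$ minimizes $\int_0^T\Pi\eta$ among functions on $[0,T]$ with $\tau$-Hölder constant at most one. This statement is unchanged if $g_*$, $\Pi$ and $\eta$ all change sign. It therefore suffices to rule out $g_*\ge0$ near $T$.

Suppose this holds, and let $[a,T]$ be the largest interval ending at $T$ on which $g_*\ge0$. Since $\int tg_*(t)\,dt=0$, we have $a>0$ and $g_*(a)=0$. Also $\Pi>0$ on $[a,T)$. The function
$$\tilde\eta(t)=\max_{0\le v\le a}\{\eta(v)-|t-v|^\tau\}$$
has Hölder constant at most one, equals $\eta$ on $[0,a]$, and nowhere exceeds $\eta$. Minimality forces $\eta=\tilde\eta$ on $[a,T]$, so $\eta$ is strictly decreasing there.

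All derivatives of $g_*$ up to order $\ell$ vanish at $T$. Therefore $\eta>0$ on $[a,T)$, and
$$g_*(a)=(-1)^\ell\int_a^T\eta(t)\frac{(t-a)^{\ell-1}}{(\ell-1)!}\,dt\ne0 .$$
This is a contradiction. ■

**Proof of Theorem 1.** Put $M=nhf_0$ and $t_i=|x_i-x^*|/h$, and measure risk in units of $K^2h^{2s}=\sigma^2/M$. By Assumption 3, on each side of $x^*$,
$$M^{-1}\sum_i\phi(t_i)\to\int\phi\tag{A.2}$$
for every piecewise continuous $\phi$ with $(1+t)^2\phi$ bounded.

*Lower bounds.* Consider linear estimators $\sum w_i^+y_i-\sum w_i^-y_i$, where the sums run over the two sides. Take a subsequence along which the risk has a finite limit and $M\sum(w_i^\pm)^2\to V^\pm$. By (A.2) and the Cauchy–Schwarz inequality,
$$\limsup\Big|\sum_iw_i^\pm\phi(t_i)\Big|\le\sqrt{V^\pm}\,\|\phi\|,\qquad\phi\in\mathcal C .$$
Apply a diagonal argument on a countable $L^2$-dense subset of $\mathcal C$. Along a further subsequence, the sums converge for all $\phi\in\mathcal C$ to $\int\psi_\pm\phi$, where $\|\psi_\pm\|^2\le V^\pm$. For polynomial estimators of order at most $r$, the $\psi_\pm$ are polynomial kernels of order at most $r$.

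Let $g_\pm$ have bounded support and $[g_\pm]_s\le1$. The regression function equal to $\pm Kh^sg_\pm(|x-x^*|/h)$ on the two sides satisfies Assumption 1 for large $n$. By Lemma A.1(c), the limiting risk is at least
$$(B(\psi_+)+B(\psi_-))^2+\|\psi_+\|^2+\|\psi_-\|^2 .$$
If $J(\psi_\pm)\ge J$, this is at least $\mathcal R(J)$, because $B\mapsto B^{-1/s}$ is convex. This proves (b) and the lower bound in (a).

*Upper bounds.* Let $\psi$ be continuous on $[0,T']$ and zero elsewhere, with $B(\psi)<\infty$. Suppose that the weights on each side

- vanish for $t_i>T'$;
- satisfy $Mw_i=\psi(t_i)+o(1)$ uniformly;
- reproduce polynomials of degree at most $\ell$.

The variance then tends to $2\|\psi\|^2$. The rescaled Taylor remainders of $m$ lie in a compact subset of $C[0,T']$, on which $\sum w_i\phi(t_i)\to\int\psi\phi$ uniformly. By Lemma A.1(d), the risk is at most $4B(\psi)^2+2\|\psi\|^2+o(1)$. For the best dilate of $\psi$, this is $\mathcal R(J(\psi))+o(1)$.

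The estimators in (c) have such weights, since their Gram matrices converge by (A.2). For a dilate $\psi$ of $g_*$, take $Mw_i=\psi(t_i)+A_n(t_i)$ on $[0,T']$. Here $A_n$ is the polynomial of degree at most $\ell$ that makes the reproduction exact. By (A.2) and Lemma A.1(d), $A_n\to0$. This proves (a) and (c).

*Part (d).* Let $b^{2s+1}=1/(2B_*)$. The dilate of $g_*$ by $b$ gives limiting risk at most $4b^{2s}B_*^2+2V_*/b=2g_*(0)/b$. Now consider the regression functions
$$\theta K(bh)^s\operatorname{sign}(x-x^*)\,g_*\big(|x-x^*|/(bh)\big),\qquad|\theta|\le1 .$$
They satisfy Assumption 1 for large $n$. The Fisher information for $\theta$ tends to $2b^{2s+1}V_*=2s$, and the prior density $\cos^2(\pi\theta/2)$ has information $\pi^2$.

The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk for $\theta$ below by the reciprocal of the sum of these informations. The limiting risk of any estimator of $\alpha$ is therefore at least
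$$\frac{4b^{2s}g_*(0)^2}{2s+\pi^2}=\frac{2g_*(0)}{b}\cdot\frac{2s+1}{2s+\pi^2}.\qquad■$$

For a fit with coefficients $w_i$, which sum to one, put
$$F(z)=1+z\sum_i\frac{w_i}{t_i-z}=\sum_i\frac{w_it_i}{t_i-z}.$$
The identity in the next lemma is the classical one for functions of the second kind; see Szegő (1975).

**Lemma A.3** *For a fit of order $r$, there is a polynomial $p$ of degree $r$, with $p(0)=1$ and only positive zeros, such that each $w_i$ is a nonnegative multiple of $p(t_i)$ and*
$$p(z)F(z)=H(z):=\sum_i\nu_i\frac{t_i}{t_i-z},\qquad\nu_i\ge0,\quad\sum_i\nu_i=1 .\tag{A.3}$$
*Let $P=p/H(-1)$. On each compact $S\subset\Omega$ we have $C_S^{-1}\le|PF|\le C_S$, where $C_S$ depends only on $S$.*

**Proof of Lemma A.3.** The normal equations give $w_i=k_i\tilde p(t_i)$ with $\deg\tilde p\le r$. They also give $\sum w_iA(t_i)=A(0)$ for every polynomial $A$ of degree at most $r$. Taking $A=\tilde p$ shows that $\tilde p(0)>0$. Set $p=\tilde p/\tilde p(0)$ and $\nu_i=w_ip(t_i)$.

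Taking $A$ divisible by $t$ shows that $p$ is orthogonal to all polynomials of degree below $r$ under the masses $k_it_i$. So $p$ has $r$ sign changes in $(0,\infty)$. Otherwise its product with some nonzero polynomial of degree below $r$ would have constant sign there, contradicting orthogonality. Taking $A(t)=t(p(t)-p(z))/(t-z)$ gives (A.3).

Finally, $PF=H/H(-1)$ is a convex combination of the numbers $(t_i+1)/(t_i-z)$. For $z\in S$, their moduli lie between two positive constants. Their arguments lie in an interval of length $|\arg(-z)|$, which is bounded away from $\pi$ on $S$. Both bounds follow. ■

**Proof of Theorem 2. Part (a).** Use a local constant fit whose weights are the best dilate of $g_*\ge0$. The upper bound argument in the proof of Theorem 1 applies to it.

**Part (b).** Suppose that $J_\infty(s)=J_*(s)$. By Lemma A.2(a), $g_*$ is an $L^2$ limit of polynomial kernels. Since $|F_{g_*}(-u)-1|\le\sqrt u\,\|g_*\|$, we can fix $0<u_1<u_2$ such that $F_{g_*}(-u_1)$ and $F_{g_*}(-u_2)$ are positive.

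Let $\mathcal D$ be a countable dense set of the nonnegative continuous functions supported in $[0,T]$. A diagonal argument gives a sequence of fits for which $F(-u_1)\to F_{g_*}(-u_1)$, $F(-u_2)\to F_{g_*}(-u_2)$ and
$$\sum_iw_it_i^k\phi(t_i)\to\int g_*(t)\,t^k\phi(t)\,dt\qquad(\phi\in\mathcal D,\ k=0,1,\dots).\tag{A.4}$$

Let $Z$ be the number of zeros of $p$ in $(0,T]$. Since $H(-u)$ decreases in $u$, (A.3) gives
$$\frac{F(-u_1)}{F(-u_2)}\ge\frac{p(-u_2)}{p(-u_1)}\ge\left(\frac{T+u_2}{T+u_1}\right)^{Z}.$$
Thus $Z$ stays bounded, whatever the orders of the fits.

Let $A(t)=\prod(a-t)$, the product running over these $Z$ zeros. Then $w_iA(t_i)\ge0$ whenever $t_i\le T$. Along a subsequence, the coefficients of $A$ converge to those of a nonzero polynomial $A_\infty$. By (A.4), $g_*A_\infty\ge0$ on $[0,T]$. Hence $g_*$ has one sign in a left neighborhood of $T$, contrary to Lemma A.2(c).

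So $J_\infty(s)>J_*(s)$, and the bound on the risks follows from Theorem 1(a) and (b). ■

The next lemma solves the extremal problem behind Theorem 3. The constant $c_*$ enters at its last step.

**Lemma A.4** *Let $c\in[c_*,1)$, $u\in(0,1]$ and $\epsilon=\sqrt{u/(1+u)}$. There is a nonnegative measure $\mu$ on $[0,1]$, with density at most $\epsilon^{-2}(t(1-t))^{-1/2}$, such that every nonzero polynomial $P$ with only positive zeros satisfies*
$$\log|P(z_c)|\le\frac c\epsilon\log|P(-u)|-\int_0^1\log|P|\,d\mu+(\operatorname{artanh}c-2c)\deg P .\tag{A.5}$$

**Proof of Lemma A.4.** The map $z=\zeta^2/(\zeta^2-1)$ takes the right half-plane conformally onto the complement of $[0,1]$ in the Riemann sphere. It takes $\epsilon$ to $-u$, and $\zeta_c=c-i\sqrt{1-c^2}$ to $z_c$. It takes a boundary point $i\eta$ to $\eta^2/(1+\eta^2)$.

Let $\omega_\zeta$ be the image on $[0,1]$ of the Poisson measure at $\zeta$, and define
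$$\mu=(c/\epsilon)\,\omega_\epsilon-\omega_{\zeta_c}.$$
In the variable $\eta>0$, this measure has density
$$\frac{2c}{\pi}\left[\frac1{\epsilon^2+\eta^2}-\frac{1+\eta^2}{(1+\eta^2)^2-4(1-c^2)\eta^2}\right].$$
The density is nonnegative if $(1-\epsilon^2)(1+\eta^2)\ge4(1-c^2)\eta^2$. This holds because $\epsilon^2\le1/2$ and $c>0.95$. The density is also at most $2/(\pi\epsilon^2(1+\eta^2))$, which gives the stated bound in the variable $t$.

The mass of $\mu$ is $c/\epsilon-1$, so (A.5) is an equality for constant $P$. By additivity, it remains to treat $P(z)=z-a$ with $a>0$. Put
$$v=\sqrt{(1-1/a)_+}\in[0,1),\qquad\mathcal G(\zeta,v)=\log\left|\frac{1+v\zeta}{1-v\zeta}\right| .$$
As a function of $\zeta$, $z-a=((1-a)\zeta^2+a)/(\zeta^2-1)$. In the open right half-plane, it has one pole, at $1$. It has one zero there, at $1/v$, if $a>1$, and none otherwise. The Poisson–Jensen formula gives
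$$\log|z-a|=\int_0^1\log|t-a|\,d\omega_\zeta(t)+\mathcal G(\zeta,1)-\mathcal G(\zeta,v).$$
At our two points,
$$\mathcal G(\zeta_c,v)=\operatorname{artanh}\frac{2cv}{1+v^2},\qquad\mathcal G(\epsilon,1)-\mathcal G(\epsilon,v)=2\operatorname{artanh}\epsilon-2\operatorname{artanh}(\epsilon v)\ge2\epsilon(1-v).$$
Writing $\Delta(v)=\mathcal G(\zeta_c,v)-2cv$, we obtain
$$\log|z_c-a|-\frac c\epsilon\log(u+a)+\int_0^1\log|t-a|\,d\mu(t)\le\Delta(1)-\Delta(v).$$

Since $\Delta(1)=\operatorname{artanh}c-2c$, it suffices to show that $\Delta\ge0$ on $[0,1]$. We have
$$\Delta'(v)=\frac{2cv^2(4c^2-3-v^2)}{(1+v^2)^2-4c^2v^2},$$
so $\Delta$ first increases and then decreases. Moreover $\Delta(0)=0$, and $\Delta(1)\ge0$ because $c\ge c_*$. ■

**Proof of Theorem 3.** By the uniform boundedness principle in $\mathcal C$, the convergence in Definition 2 implies $F\to F_\psi$ uniformly on compact subsets of $\Omega$. Let $S_j$ be a compact exhaustion of $\Omega$. For each $j$, choose a fit obeying the order bound of $\psi_j$ whose function $F_j$ satisfies
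$$|F_j-F_{\psi_j}|\le e^{-N_j^2}\quad\text{on }S_j.\tag{A.6}$$
Take $P_j$ from Lemma A.3 and put $U_j=N_j^{-1}\log|P_j|$, a harmonic function on $\Omega$.

By the Cauchy–Schwarz inequality, $|F_{\psi_j}|=O(N_j)$ on compact sets. Lemma A.3 therefore gives, uniformly on compact subsets of $\Omega$,
$$U_j=-N_j^{-1}\log|F_j|+o(1),\qquad U_j\ge-o(1).\tag{A.7}$$
We now bound the first two terms on the right of (A.5).

*Step 1: $\limsup U_j(-u)\le2\sqrt u$ for every $u>0$.* Suppose instead that $U_j(-u)\ge2a$ along a subsequence, where $a>\sqrt u$. Choose $a'\in(\sqrt u,a)$, let $k=\lceil a'N_j\rceil$, and define
$$g(t)=\frac{u}{t+u}\,Q_{k-1}\!\left(\frac t{t+u}\right).$$
Then $g(0)=k^2$ and $\|g\|^2=uk^2$. Hence
$$\Lambda_{\psi_j}g\ge k(k-N_j\sqrt u)\to\infty .\tag{A.8}$$

The rational function $g$ vanishes at infinity and has its only pole at $-u$. For a positively oriented contour $\Gamma\subset\Omega$ around $-u$, Cauchy's formula gives
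$$\Lambda_{\psi_j}g=-\frac1{2\pi i}\oint_\Gamma g(z)F_{\psi_j}(z)\frac{dz}z .\tag{A.9}$$
Parametrize $\Omega$ by $z=-u(1-\xi)^2/(1+\xi)^2$ with $|\xi|<1$, and let $\Gamma$ be the image of $|\xi|=e^{-\eta}$. Then $1-2z/(z+u)=(\xi+\xi^{-1})/2$.

Bernstein's inequality states that a polynomial of degree $l$ bounded by one on $[-1,1]$ is bounded by $|\xi|^{-l}$ at $(\xi+\xi^{-1})/2$. Applied to the Legendre polynomials, it yields $|g|\le Ck^2e^{k\eta}$ on $\Gamma$.

By (A.7), Harnack's inequality applies to $U_j+o(1)$ on each disc $|\xi|<R<1$. Letting $R\uparrow1$ gives
$$\liminf_j\ \min_\Gamma U_j\ge2a\,\frac{1-e^{-\eta}}{1+e^{-\eta}}=2a\tanh(\eta/2).$$
Fix $\eta>0$ so small that $2a\tanh(\eta/2)>a'\eta$. By (A.6) and (A.7), the integral in (A.9) tends to zero. This contradicts (A.8).

*Step 2: $\liminf\int_0^1U_j\,d\mu\ge0$ for each measure $\mu$ of Lemma A.4.* For $a>0$ and $0<\beta\le1$,
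$$\int_0^1\log\frac{|t+i\beta-a|}{|t-a|}\,d\mu(t)\le\frac{C\beta^{1/3}}{1+a},\tag{A.10}$$
where $C$ depends only on $\mu$. For $a\le2$ this follows from Hölder's inequality: the density of $\mu$ lies in $L^{3/2}$, and $\log(1+\beta^2/t^2)$ has $L^3(\mathbb R)$ norm $C\beta^{1/3}$. For $a>2$, the integrand is at most $\beta^2/(a-1)^2$.

By Step 1 and (A.7), the zeros $a$ of $P_j$ satisfy
$$\sum_a\frac1{1+a}\le2\sum_a\log\frac{2+a}{1+a}=2N_j\big(U_j(-2)-U_j(-1)\big)=O(N_j).$$
This estimate does not use the degree of $P_j$. Summing (A.10) over the zeros gives
$$\int_0^1U_j\,d\mu\ge\int_0^1U_j(t+i\beta)\,d\mu(t)-C\beta^{1/3}\ge-o(1)-C\beta^{1/3}.$$
Let $j\to\infty$ and then $\beta\downarrow0$.

*Step 3.* Divide (A.5) for $P_j$ by $N_j$. Its last term is zero in case (i), and is at most $\operatorname{artanh}c-2c+o(1)$ in case (ii). In both cases, Steps 1 and 2 give
$$\limsup U_j(z_c)\le2c\sqrt{1+u}+\operatorname{artanh}c-2c .$$
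Let $u\downarrow0$, and apply (A.7) and (A.6). ■

It remains to evaluate the benchmark $J_*(s)$. We use the kernel of the Butterworth (1930) filter. The corresponding sharp inequality for Sobolev norms on a half-line is known (Kalyabin 2004). The lemma checks that Hölder norms give the same leading constant.

**Lemma A.5** *As $s\to\infty$, $J_*(s)=(2/\pi+o(1))s$.*

**Proof of Lemma A.5.** Constants in this proof are absolute. Let $q=\ell+1\ge2$ and
$$D(z)=\prod_{j=1}^q(z+\lambda_j),\qquad\lambda_j=e^{i\pi(2j-1-q)/(2q)} .$$
Then $|D(i\omega)|^2=1+\omega^{2q}$, $\operatorname{Re}\lambda_j\ge1/q$, and $a:=\sum\lambda_j=1/\sin(\pi/(2q))\sim2s/\pi$.

Let $G$ be the function on $[0,\infty)$ with Laplace transform $1/D$. It is real and decays exponentially. At zero, its derivatives of order below $q-1$ vanish, $G^{(q-1)}(0)=1$ and $G^{(q)}(0)=-a$. Also $G^{(2q)}=(-1)^{q+1}G$.

Put $\psi=-G^{(q)}$, so that $\psi(0)=a$ and $\psi^{(q)}=(-1)^qG$. Integration by parts gives
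$$\Lambda_\psi g=(-1)^\ell\int G'g^{(\ell)},\qquad\int G'=0 .\tag{A.11}$$
Taking $g=\psi$ and integrating by parts once more gives $a-\|\psi\|^2=\|G\|^2$. Thus $\|\psi\|^2\le a$.

The Fourier transform of $G'$ is $i\omega/D(i\omega)$. On the imaginary axis, $|(1/D)'|\le q^2/|D|$ and $|(1/D)''|\le2q^4/|D|$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\int(1+t)|G'|\le C\|(1+t^2)G'\|\le Cq^4 .$$
Together with (A.11), this gives $B(\psi)\le\int t^\tau|G'|\le Cq^4$. Hence $J_*(s)\le a(Cq^4)^{1/s}$.

The same estimate bounds $\sup|G|$ and $\int|G|$, and therefore $\sup|\psi^{(\ell+1)}|$ and $\sup|\psi^{(\ell)}|$. So $[\psi]_s\le Cq^4$. Given any $\phi$ with $B(\phi)<\infty$, dilate it so that $B(\phi)=1/(Cq^4)$. Then
$$a-\|\phi\|\sqrt a\le\Lambda_\phi\psi\le1 .$$
It follows that $\|\phi\|^2\ge a-2$ and $J(\phi)\ge(a-2)(Cq^4)^{-1/s}$. Since $(Cq^4)^{1/s}\to1$, the lemma follows. ■

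**Proof of Theorem 4.** Put $\bar\rho=\min\{\rho,\rho_*\}$ and
$$v(\rho)=\frac{2}{\pi\mathcal E(\rho)}=\frac{e\rho^2}{2}\,\frac{(\rho-1)^{(\rho-1)/2}}{(\rho+1)^{(\rho+1)/2}} .$$
We prove matching lower and upper bounds $(v(\bar\rho)+o(1))s$ for the risk index.

*Lower bound.* Suppose first that $\rho>1$, and let $c=1/\bar\rho$. Take any sequence $s\to\infty$ and any polynomial kernels $\psi_s$ of order at most $r(s)$ with $J(\psi_s)<\infty$. Dilate them so that $\|\psi_s\|=\bar\rho s$. Case (i) of Theorem 3 applies if $\rho\ge\rho_*$, and case (ii) applies otherwise. Thus
$$|F_{\psi_s}(z_c)|^{1/s}\ge\left(\frac{\bar\rho-1}{\bar\rho+1}\right)^{\bar\rho/2}-o(1).$$

Let $g(t)=z_c/(z_c-t)$ and $\beta=\operatorname{Im}z_c=1/(2\sqrt{\bar\rho^2-1})$. We have
$$|g^{(j)}|\le|z_c|\,j!\,\beta^{-j-1},\qquad[g]_s\le2\sup|g^{(\ell)}|+\sup|g^{(\ell+1)}| .$$
By Stirling's formula, $[g]_s^{1/s}\le(1+o(1))s/(e\beta)$.

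Applying $\Lambda_{\psi_s}$ to $\operatorname{Re}(e^{i\theta}g)$ for a suitable $\theta$ shows that $|F_{\psi_s}(z_c)|\le B(\psi_s)[g]_s$. Consequently
$$\frac{J(\psi_s)}s\ge\frac{e\bar\rho^2}{2\sqrt{\bar\rho^2-1}}\left(\frac{\bar\rho-1}{\bar\rho+1}\right)^{\bar\rho/2}-o(1)=v(\bar\rho)-o(1).$$
This proves $\liminf J_{r(s)}(s)/s\ge v(\bar\rho)$. If $\rho=1$, apply this result to the larger order bound $\lceil\rho's\rceil$ and let $\rho'\downarrow1$.

*Upper bound.* Let $r=\min\{r(s),\lceil\rho_*s\rceil\}$, so that $r\ge\ell$ and $r/s\to\bar\rho$. Let $\psi$ be either kernel in (2), and let $[g]_s\le1$ with $\ell\ge2$. After subtracting a Taylor polynomial, we may assume that $|g^{(\ell)}|\le1$ on $[0,1]$.

Expand $g=\sum_ja_j\sqrt{2j+1}\,L_j$ on $[0,1]$. The functions $\sqrt{2j+1}\,L_j^{(\ell)}$, $j\ge\ell$, are orthogonal under the weight $(t(1-t))^\ell$, with squared norms $(j+\ell)!/(j-\ell)!$. The coefficients of $g^{(\ell)}$ in this system are again the $a_j$. Bessel's inequality gives
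$$\sum_{j\ge\ell}\frac{(j+\ell)!}{(j-\ell)!}\,a_j^2\le\int_0^1(t(1-t))^\ell\,g^{(\ell)}(t)^2\,dt\le4^{-\ell}.$$
For both kernels, $|\Lambda_\psi g|\le\sum_{j>r}\sqrt{2j+1}\,|a_j|$. Using the Cauchy–Schwarz inequality and $2j+1\le2(j+\ell)$, we get
$$B(\psi)^2\le4^{-\ell}\sum_{j>r}\frac{2\,(j-\ell)!}{(j+\ell-1)!}=\frac{4^{-\ell}}{\ell-1}\,\frac{(r+1-\ell)!}{(r+\ell-1)!},$$
where the sum telescopes. Since $\|\psi\|^2\sim\bar\rho^2s^2$, Stirling's formula gives $J(\psi)\le(v(\bar\rho)+o(1))s$.

*Conclusion.* Insert these two bounds and Lemma A.5 into Theorem 1(a)–(c). The exponent $2s/(2s+1)$ tends to one. So the lower and upper limits in $n$ of $R_n^{\rm lin}/R_n^{(r(s))}$ both tend to $2/(\pi v(\bar\rho))=\mathcal E(\bar\rho)$, and the kernels in (2) attain this value. Theorem 1(d) allows us to replace $R_n^{\rm lin}$ by $R_n^{\rm all}$. ■

## References

[1] Armstrong, T. B. and M. Kolesár (2020): "Simple and Honest Confidence Intervals in Nonparametric Regression," *Quantitative Economics*, 11, 1–39.

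[2] Butterworth, S. (1930): "On the Theory of Filter Amplifiers," *Experimental Wireless and the Wireless Engineer*, 7, 536–541.

[3] Cheng, M.-Y., J. Fan and J. S. Marron (1997): "On Automatic Boundary Corrections," *The Annals of Statistics*, 25, 1691–1708.

[4] Donoho, D. L. (1994): "Statistical Estimation and Optimal Recovery," *The Annals of Statistics*, 22, 238–270.

[5] Donoho, D. L. and R. C. Liu (1991): "Geometrizing Rates of Convergence, III," *The Annals of Statistics*, 19, 668–701.

[6] Donoho, D. L. and M. G. Low (1992): "Renormalization Exponents and Optimal Pointwise Rates of Convergence," *The Annals of Statistics*, 20, 944–970.

[7] Fan, J., T. Gasser, I. Gijbels, M. Brockmann and J. Engel (1997): "Local Polynomial Regression: Optimal Kernels and Asymptotic Minimax Efficiency," *Annals of the Institute of Statistical Mathematics*, 49, 79–99.

[8] Fuller, A. T. (1960): "Relay Control Systems Optimized for Various Performance Criteria," *Proceedings of the First IFAC Congress*, Vol. 1, 510–519.

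[9] Gao, W. Y. (2018): "Minimax Linear Estimation at a Boundary Point," *Journal of Multivariate Analysis*, 165, 262–269.

[10] Gelman, A. and G. Imbens (2019): "Why High-Order Polynomials Should Not Be Used in Regression Discontinuity Designs," *Journal of Business and Economic Statistics*, 37, 447–456.

[11] Gill, R. D. and B. Y. Levit (1995): "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound," *Bernoulli*, 1, 59–79.

[12] Hall, P. and J. S. Racine (2015): "Infinite Order Cross-Validated Local Polynomial Regression," *Journal of Econometrics*, 185, 510–525.

[13] Imbens, G. and S. Wager (2019): "Optimized Regression Discontinuity Designs," *Review of Economics and Statistics*, 101, 264–278.

[14] Kalyabin, G. A. (2004): "Sharp Constants in Inequalities for Intermediate Derivatives (the Gabushin Case)," *Functional Analysis and Its Applications*, 38, 184–191.

[15] Leonov, S. L. (1997): "On the Solution of an Optimal Recovery Problem and Its Applications in Nonparametric Regression," *Mathematical Methods of Statistics*, 6, 476–490.

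[16] Sidorenko, A. and K. S. Riedel (2018): "Optimal Boundary Kernels and Weightings for Local Polynomial Regression," arXiv:1803.06044.

[17] Sun, Y. (2005): "Adaptive Estimation of the Regression Discontinuity Model," working paper, Department of Economics, University of California, San Diego.

[18] Szegő, G. (1975): *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence.

[19] Zhao, L. H. (1997): "Minimax Linear Estimation in a White Noise Problem," *The Annals of Statistics*, 25, 745–755.
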